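\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Squaring Revisited: The Number of Squares Needed for Densities with Four Bounded Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Squaring a spline is a simple way to keep a density estimate smooth and nonnegative. We determine how many squares are needed when the density has four bounded derivatives and may come arbitrarily close to zero. Our main result is a sharp form of the Fefferman--Phong decomposition: every nonnegative function on $\R^d$ with bounded fourth derivatives is a sum of $d+1$ squares of functions with Lipschitz gradients, and $d$ squares do not suffice. If the function is also bounded and $2\le q\le d$, then on each ball it is a sum of $q$ squares of $W^{2,s}$ functions for any $1<s<q$. This fails for $s>q$. We apply these results to densities on the unit cube that extend to nonnegative functions on $\R^d$ with four bounded derivatives. For sums of $q$ squared splines of degree at least three and bin width $\theta$, the worst-case uniform error has exact order $\theta^2$ if $q\le d$ and $\theta^4$ if $q>d$. In $L^p$ with $q\le d$, the best exponent is $\min\{4,\,2+q/p\}$, attained up to an arbitrarily small loss by splines of sufficiently high degree. Up to that loss, two squares suffice in $L^1$ and four suffice in $L^2$, in every dimension. These orders determine the minimax risk of the corresponding density estimators.
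\end{abstract}

\section{Introduction}
\label{sec-intro}

A density estimate should be accurate, smooth and nonnegative, and one of the oldest ways to secure the last two properties is to estimate a function and then square it. The device appears in penalized likelihood \citep{Good:1971} and in wavelet estimation \citep{Pinheiro:1997}. It is also the last step of the SHIDE estimator of \citet{Tenkorang:2025}, which interpolates the square roots of histogram heights by a cubic spline and squares the result. Those authors assume that the density stays away from zero on compact subsets of its support, and they propose multivariate versions as a direction for future work. In machine learning the single square is often replaced by a sum of squares \citep{Rudi:2021, Loconte:2025}. The number of squares is then the rank of the model, and storage and evaluation costs are proportional to it.

The difficulty lies where the density is small, since the square root of a smooth function need not be smooth there \citep{Glaeser:1963}. \citet{Fefferman:1978} showed that a nonnegative function with bounded fourth derivatives is a finite sum of squares of $C^{1,1}$ functions; see also \citet{Guan:1997}, \citet{Tataru:2002} and \citet{Lerner:2007}. In dimension four or more, $C^{1,1}$ cannot be replaced by $C^2$ \citep{Bony:2006}. On the line two squares are enough \citep{Bony:2005}. In higher dimensions, the proofs known to us use induction on the dimension and a covering at each stage, and the number of squares that they produce grows at least exponentially with $d$ \citep[see][]{MacDonald:2023}. The Morse lemma gives economical decompositions when the zeros are nondegenerate \citep{Marteau:2024}, but their bounds deteriorate as the zeros degenerate. Recent fourth-order convergence rates for sum-of-squares hierarchies \citep{Blomenhofer:2026} concern the degree of a certificate, with the number of squares left free.

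In this work we find the number of squares. In the Fefferman--Phong theorem it is exactly $d+1$, and the proof uses no induction on the dimension. We also find the cost of using fewer. For densities with four bounded derivatives, $d$ squared splines have the same worst-case order of uniform error as one, while $d+1$ squared cubic splines are as accurate as unconstrained cubic splines. Under $L^p$ loss with $p<\infty$ and $q\le d$ squares, each square raises the best exponent by $1/p$ until it reaches four. This last statement allows splines of high degree and an arbitrarily small loss in the exponent.

Section~\ref{sec-models} defines the estimators, and Section~\ref{sec-decomp} states the decomposition theorems. Section~\ref{sec-theory} derives approximation orders and minimax risks, and Section~\ref{sec-bins} turns them into rules for the bin width. Section~\ref{sec-discussion} discusses limitations. All proofs are in the Supplement.

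\section{Squared Splines}
\label{sec-models}

Let $\Omega=[0,1]^d$ and $\theta=1/B$, where $B$ is the number of bins on each axis. Let $\mathcal S_{k,\theta}$ be the space of tensor-product splines of degree $k-1$ in each variable with simple knots at $\theta\mathbb Z$. It is spanned by products of shifted and rescaled densities of a sum of $k$ uniform variables, which are the kernels used by \citet{Tenkorang:2025}. The cubic case is $k=4$. We study
\[
\Sigma_{q,k,\theta}=\{S_1^2+\cdots+S_q^2:\ S_1,\dots,S_q\in\mathcal S_{k,\theta}\}.
\]
Up to the position of the grid, SHIDE takes its values in $\Sigma_{1,4,\theta}$ with $d=1$. The case $q=2$ is the squared modulus of a complex spline.

We write $|D^jf|$ for the Euclidean norm of the tensor of $j$th derivatives. A bound on $D^4f$ means that $f\in C^{3,1}$ and that the bound holds almost everywhere.

\begin{assumption}\label{assump:f}
The density is the restriction to $\Omega$ of a function $f:\R^d\to[0,\infty)$ with $\int_\Omega f=1$ and $|D^jf|\le L$ for $0\le j\le4$. The constant $L$ is fixed and exceeds a sufficiently large number depending only on $d$. We denote this class by $\cF$.
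\end{assumption}

No positive lower bound on $f$ is imposed, so $\cF$ contains densities with deep valleys between their modes. For $1\le p\le\infty$, the worst-case approximation error is
\[
E_p(q,k,\theta)=\sup_{f\in\cF}\ \inf_{\Phi\in\Sigma_{q,k,\theta}}\|f-\Phi\|_{L^p(\Omega)} .
\]

\section{Decomposition into Few Squares}
\label{sec-decomp}

\subsection{The Optimal Number of Squares}

\begin{theorem}\label{thm:main}
Let $f:\R^d\to[0,\infty)$ satisfy $|D^4f|\le1$. There is $g\in C^{1,1}(\R^d;\R^{d+1})$ with
\[
f=g_1^2+\cdots+g_{d+1}^2,\qquad |D^2g|\le C_d .
\]
Moreover, for each $x$ there is a polynomial $P_x$ of degree at most three such that
\begin{equation}\label{eq:cubic}
|g(x)\cdot g(y)-P_x(y)|\le C_d|x-y|^4\qquad\text{for all }y\in\R^d .
\end{equation}
\end{theorem}

Property \eqref{eq:cubic} is what gives fourth-order spline approximation, although $g$ has only two bounded derivatives. It plays the role of the bounds on products of derivatives that \citet{Lerner:2007} proved for the usual decomposition.

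Near each point we solve the eikonal equation $|\nabla\psi|^2=f$ approximately, with $\psi$ a cubic polynomial whose Hessian is positive semidefinite at a base point. This supplies $d$ squares and leaves a small positive remainder. The key step is that two such local solutions nearly agree wherever both apply. They can therefore be averaged, whereas unrelated local solutions would each need their own squares. The remainder is regular enough to serve as the last square. Solving the eikonal equation by Taylor series is standard at a nondegenerate potential well \citep{Helffer:1984}; here we need estimates that are uniform over all degeneracies. A related completion of squares for cubics with a quartic penalty appears in \citet{Cartis:2026}.

\subsection{Fewer Squares}

\begin{theorem}\label{thm:sobolev}
Let $2\le q\le d$ and $1<s<q$, and let $K\subset\R^d$ be an open ball. If $0\le f\le1$ and $|D^4f|\le1$ on $\R^d$, there is $g\in W^{2,s}(K;\R^q)$ with $f=|g|^2$ on $K$. Its norm is bounded in terms of $d$, $s$ and the radius of $K$.
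\end{theorem}

We start from the map in Theorem~\ref{thm:main} and rotate the directions in which it changes quickly into a fixed subspace of dimension $q-1$. The other directions are merged into one square. For a random subspace, the set on which this is badly conditioned behaves like a set of codimension $q$. The rotation uses the transport equation of \citet{Kato:1950}. Averaging over a random projection is a familiar device in geometric measure theory \citep{Federer:1960}.

Both theorems are sharp. The example below extends the classical one of \citet{Glaeser:1963}.

\begin{proposition}\label{prop:sharp}
There is a nonnegative $f\in C_c^\infty(\R^d)$ that is not a sum of $d$ squares of $C^{1,\alpha}$ functions near the origin, for any $\alpha>0$. For each $q\le d$, there is a nonnegative $f\in C_c^\infty(\R^d)$ that is not a sum of $q$ squares of $W^{2,s}$ functions near the origin, for any $s>q$.
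\end{proposition}

\section{Theoretical Analysis}
\label{sec-theory}

Throughout this section Assumption~\ref{assump:f} is in force. Constants may depend on $d,L,q,k,p$ and $\varepsilon$, but not on $\theta$ or the sample size.

\subsection{Approximation Orders}

We begin with the uniform error.

\begin{theorem}\label{thm:sup}
For every $k\ge4$,
\[
E_\infty(q,k,\theta)\asymp
\begin{cases}\theta^2,&1\le q\le d,\\ \theta^4,&q\ge d+1.\end{cases}
\]
\end{theorem}

The order doubles in a single step, and no increase in the degree can make up for a missing square. Under integrated loss the transition is gradual. Define
\[
\gamma=\gamma(q,p,d)=
\begin{cases}\min\{4,\ 2+q/p\},&q\le d,\\ 4,&q\ge d+1,\end{cases}
\]
with $q/\infty=0$.

\begin{theorem}\label{thm:Lp}
Let $1\le p<\infty$.
\begin{enumerate}
\item[(i)] For every $q\ge1$ and $k\ge4$, we have $E_p(q,k,\theta)\ge c\,\theta^{\gamma}$.
\item[(ii)] If $q\ge d+1$ and $k\ge4$, then $E_p(q,k,\theta)\le C\theta^4$.
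\item[(iii)] If $q\le d$ and $0<\varepsilon<1$, then $E_p(q,k,\theta)\le C\theta^{\gamma-\varepsilon}$ for every $k\ge25/\varepsilon$.
\end{enumerate}
\end{theorem}

The exponent four is reached exactly when $q\ge\min\{d+1,\,2p\}$. For a fixed finite $p$, this threshold is bounded independently of the dimension. Table~\ref{tbl:gamma} lists the main cases.

\begin{table}[h]
\centering
\caption{The exponent $\gamma$ for $q$ squares. The first four columns assume $q\le d$.\label{tbl:gamma}}
\begin{tabular}{lccccc}
\toprule
Loss & $q=1$ & $q=2$ & $q=3$ & $q\ge4$ & $q\ge d+1$\\
\midrule
$L^1$ & $3$ & $4$ & $4$ & $4$ & $4$\\
$L^2$ & $5/2$ & $3$ & $7/2$ & $4$ & $4$\\
$L^\infty$ & $2$ & $2$ & $2$ & $2$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax Risk}

Let $X_1,\dots,X_n$ be independent with density $f|_\Omega$, and let $n\ge2$. Define
\[
R_{n,p}(q,k,\theta)=\inf_{\widetilde f}\ \sup_{f\in\cF}\ \mathbb E\|\widetilde f-f\|_{L^p(\Omega)},
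\]
where $\widetilde f$ ranges over estimators that take values in $\Sigma_{q,k,\theta}$ and integrate to one on $\Omega$. The unrestricted minimax rate is $\rho_{n,p}=n^{-4/(8+d)}$ for $p<\infty$, and $\rho_{n,\infty}=(\log n/n)^{4/(8+d)}$.

\begin{theorem}\label{thm:risk}
For $1\le p\le\infty$, $q\ge1$ and $k\ge4$,
\[
R_{n,p}(q,k,\theta)\asymp\rho_{n,p}+E_p(q,k,\theta).
\]
\end{theorem}

The lower bound applies to every method of fitting the splines, including methods that use pseudo-data. For example, a single squared spline has worst-case $L^2$ risk at least $c\,\theta^{5/2}$ however it is fitted.

\subsection{Extension to Bounded Variables}

A density such as $6x(1-x)$ has no smooth nonnegative extension beyond $[0,1]$. A transformation removes this restriction. If $f\in C^{3,1}(\Omega)$ is nonnegative on $\Omega$, put $x_i=\sin^2(\pi t_i/2)$. Then $t\mapsto f(x(t))$ is nonnegative on all of $\R^d$ and has four bounded derivatives. The upper bounds in Theorems~\ref{thm:sup} and~\ref{thm:Lp} do not use the condition $\int_\Omega f=1$, and the Jacobian of $t\mapsto x$ is bounded. Those upper bounds therefore hold for $f$ with approximants $\sum_jS_j(t(x))^2$.

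\section{Bin Width Selection}
\label{sec-bins}

By Theorems~\ref{thm:sup}--\ref{thm:risk}, the minimax rate over $\cF$ can be attained only if
\[
B\ge c\,\rho_{n,p}^{-1/\gamma}.
\]
This order is sufficient, with cubic splines, when $p=\infty$ or $q\ge d+1$. In the other cases $B\asymp\rho_{n,p}^{-1/(\gamma-\varepsilon)}$ is sufficient when $k\ge25/\varepsilon$.

The model has about $qB^d$ coefficients. Under $L^2$ loss, $d+1$ squared cubic splines need order $n^{d/(8+d)}$ coefficients, as do unconstrained splines. One squared spline needs at least the $8/5$ power of that number. Under uniform loss, $d$ or fewer squares need the square of the order required by $d+1$ squares. Thus the additional squares lower the total number of coefficients when $n$ is large.

\section{Discussion}
\label{sec-discussion}

For nonnegative functions with bounded fourth derivatives, the obstruction visible in the quadratic $1+|x|^2$ is the only one that limits the number of $C^{1,1}$ squares. This polynomial needs $d+1$ affine squares, and that many $C^{1,1}$ squares always suffice. The same polynomial in $q$ variables accounts for the exponent $2+q/p$.

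Several questions remain. We have not removed the loss $\varepsilon$ in Theorem~\ref{thm:Lp}(iii), and we do not know whether cubic splines attain that exponent. Theorem~\ref{thm:sobolev} leaves the endpoint $s=q$ open. We do not track how the constants depend on $d$, and we do not treat smoothness above four. Finally, Theorem~\ref{thm:risk} uses a minimum distance estimator over a set that is nonconvex for small $q$, and we make no claim about the cost of computing it.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}

We write $a\lesssim b$ for $a\le Cb$. In the proofs of Theorems~\ref{thm:main} and~\ref{thm:sobolev}, the constant depends only on $d$, the order of any derivative, and, where they occur, $s$ and the radius of $K$. We use the following standard facts.

\emph{Partitions of unity} \citep[Theorem 1.4.10]{Hormander:1990}. Suppose that $\delta:\R^d\to(0,\infty)$ satisfies $\delta(x')\asymp\delta(x)$ whenever $|x'-x|\le\kappa_0\delta(x)$. For each small $\kappa>0$ there are points $x_\alpha$ and a smooth, locally finite partition of unity $\chi_\alpha\ge0$ such that $\chi_\alpha$ is supported in the ball of radius $\kappa\delta(x_\alpha)$ about $x_\alpha$, the supports have bounded overlap, and $|D^j\chi_\alpha|\lesssim\delta(x_\alpha)^{-j}$. For any vectors $z_\alpha$,
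\begin{equation}\label{eq:var}
\Bigl|\sum_\alpha\chi_\alpha z_\alpha\Bigr|^2=\sum_\alpha\chi_\alpha|z_\alpha|^2-\frac12\sum_{\alpha,\beta}\chi_\alpha\chi_\beta|z_\alpha-z_\beta|^2 .
\end{equation}

\emph{Matrix functions} \citep{Bhatia:1997}. For positive semidefinite matrices, $\|Y-\widetilde Y\|\le\|Y^2-\widetilde Y^2\|^{1/2}$ in operator norm. A Lipschitz function applied to symmetric matrices is Lipschitz in Frobenius norm, with the same constant. Applying this to the absolute value of $\bigl(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\bigr)$ shows that $M\mapsto(MM^\top)^{1/2}$ is Lipschitz.

\emph{Quasi-interpolation} \citep{deBoor:2001}. There is a linear map $Q$ from continuous functions into $\mathcal S_{k,\theta}$ that reproduces polynomials of total degree less than $k$ and satisfies
\begin{equation}\label{eq:local}
|Qu(x)|\le C\sup_{|y-x|\le C\theta}|u(y)| .
\end{equation}
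It is the tensor product of the usual univariate operators.

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to treat smooth, strictly positive $f$. In general, convolve $f$ with a smooth compactly supported probability density and add a small constant. The resulting maps $g$ are locally bounded and have uniformly bounded second derivatives, so a subsequence converges in $C^1_{\rm loc}$. For each $x$, the polynomials $P_x$ stay bounded by \eqref{eq:cubic}. Hence all conclusions pass to the limit.

\medskip\noindent\emph{Step 1: a local solution.}
Fix $y\in\R^d$ and put $a=f(y)^{1/2}$. Let
\[
T(u)=a^2+\nabla f(y)\cdot u+T_2(u)+T_3(u)
\]
be the cubic Taylor polynomial of $f(y+u)$, split into homogeneous parts. Then $T(u)+|u|^4\ge0$. A nonnegative univariate quartic is a sum of two squares. So for a unit vector $e$,
\[
T(te)+t^4=|b_0+b_1t+b_2t^2|^2
\]
with $b_i\in\R^2$, $|b_0|=a$ and $|b_2|=1$. Comparing coefficients gives $T_2(e)+2a\ge|b_1|^2$ and $|T_3(e)|\le2|b_1|$. Hence there is a positive semidefinite matrix $Y$ with
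\[
|Yu|^2=T_2(u)+2a|u|^2,\qquad |T_3(u)|\le2|u|^2|Yu| .
\]

Choose orthonormal coordinates in which $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$, and write $T_3(u)=\sum_{|\nu|=3}c_\nu u^\nu$. Let $i$ be the smallest index with $\nu_i>0$. On the span of the coordinates $i,\dots,d$ we have $|T_3(u)|\le2\sigma_i|u|^3$. Therefore $|c_\nu|\lesssim\sigma_i\le\sigma\cdot\nu$. Define
\[
\psi_3(u)=\sum_{\sigma\cdot\nu>0}\frac{c_\nu}{2\,\sigma\cdot\nu}\,u^\nu,\qquad
\psi_y(u)=\tfrac12u^\top Yu+\psi_3(u).
\]
The coefficients of $\psi_3$ are bounded, and $2Yu\cdot\nabla\psi_3=T_3$. It follows that
\begin{equation}\label{eq:model}
f(y+u)-|\nabla\psi_y(u)|^2=a^2+\nabla f(y)\cdot u-2a|u|^2+E(u),
\end{equation}
where $E$ is the Taylor remainder minus $|\nabla\psi_3|^2$. Thus $|D^jE(u)|\le C_0|u|^{4-j}$ for $0\le j\le4$, with $C_0$ depending only on $d$.

\medskip\noindent\emph{Step 2: the scale.}
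Put $\Lambda=C_0+2$ and
\[
\delta(x)=\min_y\{f(y)+\Lambda|x-y|^4\}^{1/4}.
\]
This function is positive, and it is $\Lambda^{1/4}$-Lipschitz by Minkowski's inequality. Given $x$, choose a minimizer $y$ and put $u_0=x-y$. Then $\nabla f(y)=4\Lambda|u_0|^2u_0$. Set
\[
v_x(z)=\nabla\psi_y(z-y),\qquad r_x=f-|v_x|^2 .
\]
By \eqref{eq:model} and $2a|u_0|^2\le a^2/2+2|u_0|^4$,
\[
r_x(x)\ge a^2/2+(4\Lambda-2-C_0)|u_0|^4\ge\delta(x)^4/2 .
\]
Also $a\le\delta(x)^2$, $|u_0|\le\delta(x)$ and $|\nabla f(y)|\lesssim\delta(x)^3$. So \eqref{eq:model} gives, for a small $\kappa$ depending only on $d$,
\begin{equation}\label{eq:rem}
r_x\ge\delta(x)^4/4,\qquad |D^jr_x|\lesssim\delta(x)^{4-j}\quad(0\le j\le4)
\end{equation}
on the ball of radius $\kappa\delta(x)$ about $x$. Take a partition of unity for $\delta$ and $\kappa$. Write $v_\alpha,r_\alpha,y_\alpha$ for the objects attached to $x_\alpha$.

\medskip\noindent\emph{Step 3: overlapping solutions nearly agree.}
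We claim that at any point in the supports of both $\chi_\alpha$ and $\chi_\beta$,
\begin{equation}\label{eq:agree}
|D^j(v_\alpha-v_\beta)|\lesssim\delta^{2-j},\qquad
|(Dv_\alpha)^\top D^j(v_\alpha-v_\beta)|\lesssim\delta^{3-j}\qquad(j\ge0),
\end{equation}
where $\delta$ is evaluated at that point.

Move the origin to $y_\alpha$ and rescale, replacing $f$ by $\delta^{-4}f(\delta\,\cdot)$ and each $v$ by $\delta^{-2}v(\delta\,\cdot)$. The point in question and $y_\beta$ are now at bounded distance from the origin. We have
\[
v_\alpha(u)=Yu+\nabla\psi_3(u),\qquad v_\beta(u)=b+\widetilde Yu+\nabla\widetilde\psi_3(u),
\]
where the cubic forms $\psi_3,\widetilde\psi_3$ have bounded coefficients, $Y\succeq0$, and $\widetilde Y$ is symmetric. Since $Dv_\beta(y_\beta)\succeq0$, we have $\widetilde Y\succeq-CI$.

By \eqref{eq:rem}, the quartic polynomial $|v_\alpha|^2-|v_\beta|^2=r_\beta-r_\alpha$ has bounded coefficients. Its constant term gives $|b|\lesssim1$. Its quadratic part then gives $\|Y^2-\widetilde Y^2\|\lesssim1$. So $Y$ is within a bounded distance of $(\widetilde Y^2)^{1/2}$, and hence of $\widetilde Y$. Therefore $v_\alpha-v_\beta=\nabla\phi$ for a cubic polynomial $\phi=\sum\phi_\nu u^\nu$ with bounded coefficients. This proves the first estimate.

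The polynomial $v_\alpha+v_\beta-2Yu$ has bounded coefficients, and
\[
|v_\alpha|^2-|v_\beta|^2=\nabla\phi\cdot(v_\alpha+v_\beta).
\]
Hence $Yu\cdot\nabla\phi$ has bounded coefficients. In an eigenbasis of $Y$ this polynomial is $\sum_\nu(\sigma\cdot\nu)\phi_\nu u^\nu$. All $\sigma_i$ are nonnegative, so $\sigma_i|\phi_\nu|\lesssim1$ whenever $\nu_i\ge1$. This says that $Y\nabla\phi$ has bounded coefficients. Since $Dv_\alpha=Y+O(1)$ at the point in question, the second estimate follows.

\medskip\noindent\emph{Step 4: averaging.}
Put $v=\sum_\alpha\chi_\alpha v_\alpha$, a map into $\R^d$. By \eqref{eq:var},
\[
r:=f-|v|^2=\sum_\alpha\chi_\alpha r_\alpha+\frac12\sum_{\alpha,\beta}\chi_\alpha\chi_\beta|v_\alpha-v_\beta|^2 .
\]
By \eqref{eq:rem} and \eqref{eq:agree}, $r\asymp\delta^4$ and $|D^jr|\lesssim\delta^{4-j}$ for $j\le4$. So $w=\sqrt r$ satisfies $|D^jw|\lesssim\delta^{2-j}$ for $j\le4$.

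On the support of $\chi_\alpha$, write $v=v_\alpha+\sum_\beta\chi_\beta(v_\beta-v_\alpha)$. We have $|D^2v_\alpha|\lesssim1$ and $D^3v_\alpha=0$. Hence \eqref{eq:agree} gives
\[
|Dv-Dv_\alpha|\lesssim\delta,\quad |D^2v|\lesssim1,\quad |D^3v|\lesssim\delta^{-1},\quad |(Dv_\alpha)^\top D^3v|\lesssim1 .
\]
Therefore $g=(v,w)$ satisfies $|g|^2=f$, $|D^2g|\lesssim1$ and $|(Dg)^\top D^3g|\lesssim1$.

\medskip\noindent\emph{Step 5: proof of \eqref{eq:cubic}.}
For a unit vector $e$, put $\xi(t)=g(x+te)$ and $\Gamma=\xi'\cdot\xi''$. Step 4 gives $|\Gamma'|\lesssim1$. Let $Z(t)=|\xi(t)-\xi(0)|^2$. Using $\xi(t)-\xi(0)=t\xi'(t)+O(t^2)$ and $(|\xi'|^2)'=2\Gamma$, we get
\[
Z''(t)=2|\xi'(t)|^2+2t\Gamma(t)+O(t^2)=2|\xi'(0)|^2+6t\Gamma(0)+O(t^2).
\]
Integrating twice shows that
\[
|g(x+u)-g(x)|^2=|Dg(x)u|^2+Dg(x)u\cdot D^2g(x)[u,u]+O(|u|^4).
\]
Now \eqref{eq:cubic} follows from $2g(x)\cdot g(y)=f(x)+f(y)-|g(y)-g(x)|^2$ and Taylor's theorem for $f$. \qed

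\medskip
We record a consequence. Let $Q$ be any linear operator that reproduces cubics and satisfies \eqref{eq:local}, applied to each component of $g$. Then $|Qg-g|\lesssim\theta^2$. Applying $Q$ to $y\mapsto g(x)\cdot g(y)$ and using \eqref{eq:cubic} gives $|g(x)\cdot(Qg-g)(x)|\lesssim\theta^4$. Hence
\begin{equation}\label{eq:Q}
\bigl||Qg|^2-f\bigr|\le2|g\cdot(Qg-g)|+|Qg-g|^2\lesssim\theta^4 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sobolev}}

Put $N=d+1$ and let $1\le q\le d$. Let $F\subset\R^N$ be a subspace of dimension $q-1$, with orthogonal projection $\Pi_F$. For a positive semidefinite $N\times N$ matrix $Y$, let $\cH(Y,\lambda)$ be the span of its eigenvectors with eigenvalue at least $\lambda$. For $\lambda>0$ and $t\ge1$, call the pair $(Y,\lambda)$ \emph{$t$-transversal} if
\[
|\Pi_Fz|\ge|z|/t\qquad\text{for all }z\in\cH(Y,\lambda/2).
\]
If $z$ is a unit eigenvector of $Y$ with eigenvalue $\sigma>\lambda$, then $|(\widetilde Y-\sigma I)z|\le\|Y-\widetilde Y\|$. This gives
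\begin{equation}\label{eq:angle}
\operatorname{dist}\bigl(z,\cH(\widetilde Y,\lambda)\bigr)\le\|Y-\widetilde Y\|/(\sigma-\lambda).
\end{equation}

\begin{lemma}\label{lem:rot}
To each pair $(Y,\lambda)$ that is transversal for some $t$, one can assign an orthogonal matrix $R$ that maps $\cH(Y,\lambda)$ into $F$. The assignment can be made so that any two $t$-transversal pairs satisfy
\[
\|(R-\widetilde R)Y\|\lesssim\lambda+\widetilde\lambda+t\|Y-\widetilde Y\| .
\]
\end{lemma}

\begin{proof}
Let $\omega$ equal $1$ on $[0,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between. For $\mu\ge\lambda$ put $W(\mu)=\omega(Y/\mu)$. By transversality, each unit vector $e\in F^\perp$ is at distance at least $1/t$ from $\cH(Y,\lambda/2)$. The matrix $W(\mu)$ preserves this space and is the identity on its orthogonal complement. So $|W(\mu)e|\ge1/t$.

Let $P(\mu)$ be the orthogonal projection onto $W(\mu)F^\perp$. It is continuous in $\mu$ and equals $I-\Pi_F$ for large $\mu$. Its entries are bounded by one. They are piecewise rational in $\mu$, with degree and number of pieces bounded in terms of $N$. Each entry therefore has a bounded number of intervals of monotonicity, and
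\begin{equation}\label{eq:tv}
\int_\lambda^\infty\|P'(\mu)\|\,d\mu\lesssim1 .
\end{equation}

Solve $U'=[P',P]\,U$ on $[\lambda,\infty)$ with $U=I$ for large $\mu$, where $[\cdot,\cdot]$ is the commutator. The matrix $[P',P]$ is skew-symmetric, so $U$ is orthogonal. Also $[[P',P],P]=P'$, so $U^\top PU=I-\Pi_F$ for all $\mu$.

If $z\in\cH(Y,\mu_1)$ with $\mu_1\ge\lambda$, then $W(\mu)z=0$ for $\lambda\le\mu\le\mu_1$, and so $P(\mu)z=0$. It follows that $U(\mu)^\top z$ lies in $F$ and is constant on that interval. Set $R=U(\lambda)^\top$.

For two $t$-transversal pairs, put $\lambda_*=\max(\lambda,\widetilde\lambda)$, $\eta=t\|Y-\widetilde Y\|$ and $\Delta=P-\widetilde P$. For $\mu\ge\lambda_*$, the lower bound on $|We|$ gives
\[
\|\Delta(\mu)\|\le2t\|W(\mu)-\widetilde W(\mu)\|\lesssim\eta/\mu .
\]
Moreover,
\[
(\widetilde U^\top U)'=\widetilde U^\top\bigl([\Delta',P]+[\widetilde P',\Delta]\bigr)U .
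\]
Integrate over $[\mu,\infty)$, by parts in the first term. The paths $P,\widetilde P,U,\widetilde U$ have bounded variation by \eqref{eq:tv}. Hence $\|U(\mu)-\widetilde U(\mu)\|\lesssim\eta/\mu$.

Let $z$ be a unit eigenvector of $Y$ with eigenvalue $\sigma$. If $\sigma\le2\lambda_*$, then $|(R-\widetilde R)Yz|\le4\lambda_*$. Otherwise put $\mu=\sigma/2$. By \eqref{eq:angle}, $z$ is within $2\eta/\sigma$ of some $\widetilde z\in\cH(\widetilde Y,\mu)$. We have $Rz=U(\mu)^\top z$ and $\widetilde R\widetilde z=\widetilde U(\mu)^\top\widetilde z$. So $|(R-\widetilde R)z|\lesssim\eta/\sigma$. Summing over an eigenbasis completes the proof.
\end{proof}

The next lemma gives both Theorem~\ref{thm:sobolev} and Theorem~\ref{thm:Lp}(iii).

\begin{lemma}\label{lem:reduce}
Let $0\le f\le1$, $|D^4f|\le1$, $1\le q\le d$ and $0<h\le1$. For each $F$ there are a smooth map $g_h:\R^d\to\R^q$ and a function $\tau:\R^d\to[1,C/h]$ such that
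\[
\bigl||g_h|^2-f\bigr|\lesssim\tau^2h^4,\qquad |D^2g_h|\lesssim\tau,\qquad |D^jg_h|\lesssim h^{-j-1}\quad(j\ge0).
\]
If $F$ is uniformly distributed, then for every ball $K$ and $t\ge1$,
\begin{equation}\label{eq:weak}
\mathbb E\,\operatorname{vol}\{x\in K:\tau(x)>t\}\lesssim t^{-q}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.}
Take $g$ from Theorem~\ref{thm:main}. Let $G$ be its convolution, at scale $h$, with a fixed smooth compactly supported kernel that reproduces cubics. By \eqref{eq:Q}, $\bigl||G|^2-f\bigr|\lesssim h^4$. Also $|G|\lesssim1$ and $|D^jG|\lesssim h^{2-j}$ for $j\ge2$. Hence $M=DG$ and $Y=(MM^\top)^{1/2}$ are bounded and Lipschitz, uniformly in $h$.

\medskip\noindent\emph{Step 2: the scale.}
For $t\ge1$ define
\[
\delta_t(x)=\max\Bigl\{h,\ \min_y\bigl(|x-y|+(|G(y)|/t)^{1/2}\bigr)\Bigr\},\qquad \lambda_t(x)=t\,\delta_t(x).
\]
The function $\delta_t$ is $1$-Lipschitz and $\delta_t\lesssim1$. For $t'\ge t$,
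\begin{equation}\label{eq:mono}
(t/t')^{1/2}\delta_t\le\delta_{t'}\le\delta_t,\qquad \lambda_{t'}\ge(t'/t)^{1/2}\lambda_t .
\end{equation}
Expanding $G$ at $x$ and evaluating at the minimizer $y$ gives
\begin{equation}\label{eq:near}
G(x)=M(x)u+O\bigl(t\,\delta_t(x)^2\bigr)\qquad\text{for some }|u|\le\delta_t(x).
\end{equation}

Call $t$ \emph{admissible} at $x$ if $(Y(x),\lambda_t(x))$ is $t$-transversal. Admissibility persists as $t$ increases. It holds for $t\ge C/h$, since the relevant space $\cH$ is then trivial. Let $\tau(x)$ be the least admissible number among $1,2,4,\dots$, and put $\delta=\delta_\tau$ and $\lambda=\tau\delta$.

We show that these functions vary slowly. Suppose $t$ is admissible at $x$ and $|x'-x|\le\delta_t(x)/2$. Let $A$ be a large power of two. By \eqref{eq:mono}, $\lambda_{At}(x')\ge A^{1/2}\lambda_t(x)/2$, while $\|Y(x')-Y(x)\|\lesssim\lambda_t(x)/t$. Apply \eqref{eq:angle} to an eigenbasis. If $A$ is large enough in terms of $d$, each unit vector $z\in\cH(Y(x'),\lambda_{At}(x')/2)$ is within $1/(4t)$ of $\cH(Y(x),\lambda_t(x)/2)$. Then $|\Pi_Fz|\ge1/(2t)$, so $At$ is admissible at $x'$.

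Now let $|x'-x|\le\delta(x)/4$. The previous paragraph gives $\tau(x')\le A\tau(x)$. If $\tau(x')\le\tau(x)$, then
\[
\delta(x')\ge\delta_{\tau(x)}(x')\ge3\delta(x)/4\ge2|x'-x|,
\]
and exchanging the two points gives $\tau(x)\le A\tau(x')$. So $\tau(x')\asymp\tau(x)$ in all cases, and $\delta(x')\asymp\delta(x)$ by \eqref{eq:mono}. Take a partition of unity for $\delta$, with a small $\kappa\le1/4$ to be fixed below. A subscript $\alpha$ on $\tau,\delta,\lambda,M,Y$ denotes evaluation at $x_\alpha$.

\medskip\noindent\emph{Step 3: local estimates.}
Put $J_\alpha=(\lambda_\alpha^2I+Y_\alpha^2)^{1/2}$ and $u_\alpha(x)=J_\alpha^{-1}G(x)$. Then $\|J_\alpha^{-1}M_\alpha\|\le1$ and $\|J_\alpha^{-1}\|\le1/\lambda_\alpha$. By \eqref{eq:near}, on the ball of radius $\delta_\alpha/4$ about $x_\alpha$,
\begin{equation}\label{eq:u}
|u_\alpha|\lesssim\delta_\alpha,\qquad |Du_\alpha|\lesssim1,\qquad |D^ju_\alpha|\lesssim h^{2-j}/\lambda_\alpha\quad(j\ge2).
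\end{equation}

We also need a lower bound when $\delta_\alpha>h$. Put $z=u_\alpha(x_\alpha)$. Since $J_\alpha^2=M_\alpha M_\alpha^\top+\lambda_\alpha^2I$,
\[
G(x_\alpha)=M_\alpha z_1+\lambda_\alpha z_2,\qquad z_1=M_\alpha^\top J_\alpha^{-1}z,\quad z_2=\lambda_\alpha J_\alpha^{-1}z,
\]
and $|z_1|,|z_2|\le|z|$. So $|G(x_\alpha-z_1)|\le\lambda_\alpha|z|+C|z|^2$. Taking $y=x_\alpha-z_1$ in the definition of $\delta_t$ gives
\[
\delta_\alpha\le|z|+(\delta_\alpha|z|+C|z|^2)^{1/2}.
\]
This forces $|z|\gtrsim\delta_\alpha$. By \eqref{eq:u} we can fix $\kappa$, depending only on $d$, so that
\begin{equation}\label{eq:ulow}
|u_\alpha|\gtrsim\delta_\alpha\quad\text{on the support of }\chi_\alpha,\text{ whenever }\delta_\alpha>h .
\end{equation}

Let $R_\alpha$ be the matrix that Lemma~\ref{lem:rot} assigns to $(Y_\alpha,\lambda_\alpha)$. Define
\[
A_\alpha=R_\alpha\,\varphi(Y_\alpha/\lambda_\alpha),
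\]
where $\varphi(b)=0$ for $b\le1$ and $\varphi(b)=(1-b^{-2})^{1/2}$ for $b>1$. The range of $A_\alpha$ lies in $F$. Diagonalizing $Y_\alpha$ shows that
\begin{equation}\label{eq:T}
|G|^2-|A_\alpha G|^2=u_\alpha^\top T_\alpha u_\alpha
\end{equation}
for a constant matrix $T_\alpha$ with $\lambda_\alpha^2I\preceq T_\alpha\preceq2\lambda_\alpha^2I$. It also shows that $\|(A_\alpha-R_\alpha)Y_\alpha\|\le\lambda_\alpha$ and $\|J_\alpha-Y_\alpha\|\le\lambda_\alpha$.

If the supports of $\chi_\alpha$ and $\chi_\beta$ meet, then $\tau_\alpha\asymp\tau_\beta$, $\lambda_\alpha\asymp\lambda_\beta$ and $\|Y_\alpha-Y_\beta\|\lesssim\delta_\alpha$. Lemma~\ref{lem:rot} with $t=\max(\tau_\alpha,\tau_\beta)$ gives $\|(R_\alpha-R_\beta)Y_\alpha\|\lesssim\lambda_\alpha$. Combining these bounds,
\begin{equation}\label{eq:AA}
\|(A_\alpha-A_\beta)J_\alpha\|\lesssim\lambda_\alpha .
\end{equation}

\medskip\noindent\emph{Step 4: averaging.}
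Define
\[
V=\sum_\alpha\chi_\alpha A_\alpha G,\qquad r=|G|^2-|V|^2+h^4\sum_\alpha\chi_\alpha\tau_\alpha^2 .
\]
By \eqref{eq:var} and \eqref{eq:T},
\[
r=\sum_\alpha\chi_\alpha\bigl(u_\alpha^\top T_\alpha u_\alpha+h^4\tau_\alpha^2\bigr)+\frac12\sum_{\alpha,\beta}\chi_\alpha\chi_\beta|(A_\alpha-A_\beta)J_\alpha u_\alpha|^2 .
\]
If $\delta_\alpha=h$, then $h^4\tau_\alpha^2=\lambda_\alpha^2\delta_\alpha^2$. Otherwise \eqref{eq:ulow} applies. Hence $r\gtrsim\lambda^2\delta^2$.

Recall that $h\le\delta\le\lambda$. By \eqref{eq:u} and \eqref{eq:AA}, we have $|D^jr|\lesssim\lambda^2\delta^{2-j}$ for $j\le2$, and $|D^jr|\lesssim\lambda^2\delta^2h^{-j}$ for all $j$. Therefore
\[
|D^2\sqrt r|\lesssim\tau,\qquad |D^j\sqrt r|\lesssim\tau\delta^2h^{-j}\lesssim h^{-j-1}.
\]
Directly from its definition, $|D^jV|\lesssim h^{-j}$. On the support of $\chi_\alpha$, the identity
\[
V=A_\alpha G+\sum_\beta\chi_\beta(A_\beta-A_\alpha)J_\alpha u_\alpha
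\]
gives $|D^2V|\lesssim\tau$. Identify $F$ isometrically with $\R^{q-1}$ and put $g_h=(V,\sqrt r)$. Then $|g_h|^2=|G|^2+h^4\sum_\alpha\chi_\alpha\tau_\alpha^2$, and the pointwise claims follow.

\medskip\noindent\emph{Step 5: proof of \eqref{eq:weak}.}
We may assume that $t$ is a power of two, so that $\tau(x)>t$ means that $t$ is not admissible at $x$. Let $\sigma_j(x)$ be the $j$th largest singular value of $M(x)$. For $1\le j\le q$ put
\[
Z_j=\{x\in K:\sigma_j(x)\ge\lambda_t(x)/2\}.
\]
These sets do not depend on $F$. We first show that $\operatorname{vol}(Z_j)\lesssim t^{-j}$.

Let $c>0$ be small. By the Vitali covering lemma, $Z_j$ is covered by countably many balls, each with a center $x_0\in Z_j$ and radius $c\sigma_j(x_0)$, whose concentric fifths are disjoint. The radii are bounded, so the volumes have bounded sum.

Fix one ball and put $\sigma=\sigma_j(x_0)$. Choose orthonormal singular vectors with $M(x_0)^\top e_i'=\sigma_i(x_0)e_i$, and define
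\[
\Psi(x)=\bigl(G(x)\cdot e_i'/\sigma_i(x_0)\bigr)_{i\le j}.
\]
For small $c$, we have $\sigma_j\le2\sigma$ on the ball, and $D\Psi$ is within $1/2$ of the map $u\mapsto(u\cdot e_i)_{i\le j}$ there. A point $x\in Z_j$ in the ball has $\delta_t(x)\le4\sigma/t$, so \eqref{eq:near} gives $|\Psi(x)|\lesssim\sigma/t$.

On each slice of the ball parallel to $\operatorname{span}(e_1,\dots,e_j)$, we have $|\Psi(x)-\Psi(x')|\ge|x-x'|/2$. So $Z_j$ meets the slice in a set of diameter $O(\sigma/t)$. By Fubini's theorem, $Z_j$ occupies a fraction $O(t^{-j})$ of the ball. Summing over the balls proves the volume bound.

Now fix $x\in K$ and let $j=\dim\cH(Y(x),\lambda_t(x)/2)$. If $j=0$, then $t$ is admissible. If $j\ge q$, then $x\in Z_q$. Suppose $1\le j\le q-1$, so that $x\in Z_j$. The unit sphere of this $j$-dimensional space has a $1/t$-net with $O(t^{j-1})$ points. If $t$ is not admissible, some net point $z$ has $|\Pi_Fz|\le2/t$. For a fixed unit vector $z$ this event has probability $O(t^{-(q-1)})$, because $|\Pi_Fz|^2$ has a beta distribution with first parameter $(q-1)/2$. So $t$ fails to be admissible with probability $O(t^{j-q})$. Fubini's theorem bounds the left side of \eqref{eq:weak} by
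\[
C\sum_{j=1}^q t^{j-q}\operatorname{vol}(Z_j)\lesssim t^{-q}.\qedhere
\]
\end{proof}

To finish the proof of Theorem~\ref{thm:sobolev}, note that \eqref{eq:weak} gives $\mathbb E\int_K\tau^s\lesssim1$ for $s<q$. For each $h$, choose $F$ with $\int_K\tau^s\lesssim1$. Since $\tau\lesssim1/h$, we have $\bigl||g_h|^2-f\bigr|\lesssim h^2$. So the maps $g_h$ are bounded in $L^\infty(K)$ and in $W^{2,s}(K)$. As $h\to0$, a subsequence converges weakly in $W^{2,s}(K)$ and almost everywhere. Its limit is the required map. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We first work in $\R^q$. Let $\zeta\ge0$ be smooth, equal to one for $|x|\le1/8$ and zero for $|x|\ge1/4$. Put $x_m=(2^{-m},0,\dots,0)$, $a_m=2^{-m^2}$ and $t_m=a_m^m$, and define
\[
f(x)=\sum_{m\ge1}a_m\,\zeta\bigl(2^m(x-x_m)\bigr)\bigl(|x-x_m|^2+t_m^2\bigr).
\]
The terms have disjoint supports, and $f\in C_c^\infty(\R^q)$.

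Suppose $f=|g|^2$ near the origin, where $g$ is $C^{1,\alpha}$ with values in $\R^q$. For large $m$, the map $g_m(z)=g(x_m+t_mz)/(t_m\sqrt{a_m})$ satisfies $|g_m(z)|^2=1+|z|^2$ on the unit ball. The H\"older seminorm of $Dg_m$ is $O(t_m^\alpha/\sqrt{a_m})$, which tends to zero. A subsequence therefore converges to an affine map $b+Az$ with $|b+Az|^2=1+|z|^2$. Then $b$ and the columns of $A$ are $q+1$ orthonormal vectors in $\R^q$, which is impossible.

Taking $q=d$ proves the first claim. For the second, multiply $f$ by a nonnegative smooth cutoff in the remaining $d-q$ variables that equals one near the origin. A $W^{2,s}$ map restricts to a $W^{2,s}$ map on almost every slice in the first $q$ variables. For $s>q$ the restriction is $C^{1,1-q/s}$ by Morrey's theorem, and the same contradiction follows. \qed

\subsection{Proof of Theorem~\ref{thm:sup}}

We prove the lower bounds for all $1\le p\le\infty$ at once. The function $1+\theta^4\sin(2\pi x_1/\theta)$ belongs to $\cF$. On each cell, a member of $\Sigma_{q,k,\theta}$ is a polynomial of bounded degree. The sine has positive $L^p$ distance from such polynomials over one period. Rescaling each cell gives $E_p\gtrsim\theta^4$.

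Now let $q\le d$, and let $b\in[0,1-\theta]$ be any knot. On $\Omega$, take $f$ proportional to
\[
\theta^2+\sum_{i\le q}(x_i-b)^2 ,
\]
and extend it by a fixed smooth cutoff. The normalizing constant is bounded above and below, so $f\in\cF$. Fix $x_{q+1},\dots,x_d$ and put $z_i=(x_i-b)/\theta$. For $z\in[0,1]^q$, the function $f$ is $\theta^2(1+|z|^2)$ times the normalizing constant. Every member of $\Sigma_{q,k,\theta}$ is a sum of $q$ squares of polynomials in $z$ of bounded degree.

The set of such sums is a closed cone, since a bounded sum has bounded summands. It does not contain $1+|z|^2$. Indeed, the top-degree terms of squares cannot cancel, so the polynomials would be affine, which was excluded in the previous proof. The $L^p([0,1]^q)$ distance from $1+|z|^2$ to this cone is therefore positive. Rescaling and integrating over the other variables gives $E_p\gtrsim\theta^{2+q/p}$.

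For the upper bound with $q\ge d+1$, apply Theorem~\ref{thm:main} to $f/L$ and use \eqref{eq:Q} with the spline quasi-interpolant. For $q\le d$ one square is enough. Put $w=(f+\theta^2)^{1/2}$. Nonnegativity and the bound on $D^2f$ give $|\nabla f|^2\lesssim f$. So $|\nabla w|\lesssim1$ and $|D^2w|\lesssim1/w$. Since $w\ge\theta$, it follows that $w(y)\asymp w(x)$ for $|y-x|\le C\theta$. Hence $|Qw-w|\lesssim\theta^2/w\le\theta$, and $|(Qw)^2-f|\lesssim\theta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:Lp}}

Parts (i) and (ii) were obtained in the previous proof. For (iii), apply Lemma~\ref{lem:reduce} to $f/L$ with $h=\theta^{1-\varepsilon/5}$ and a ball containing $\Omega$. By \eqref{eq:weak}, summing over powers of two,
\[
\mathbb E\int_\Omega\tau^{2p}\lesssim\sum_{1\le t\le C/h}t^{2p-q}\lesssim h^{-\max(2p-q,\,0)}\log(2/h).
\]
So for some $F$,
\[
\bigl\||g_h|^2-f/L\bigr\|_{L^p(\Omega)}\lesssim h^{\gamma}\log(2/h)\lesssim\theta^{\gamma-\varepsilon},
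\]
where we used $\gamma\le4$. The quasi-interpolant of order $k\ge25/\varepsilon$ satisfies
\[
|Qg_h-g_h|\lesssim\theta^kh^{-k-1}\le\theta^{k\varepsilon/5-1}\le\theta^4 .
\]
Since $|g_h|\lesssim1$, the function $L|Qg_h|^2\in\Sigma_{q,k,\theta}$ has the required accuracy. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Every estimator under consideration has worst-case risk at least $E_p(q,k,\theta)$. Its worst-case risk is also at least $c\rho_{n,p}$, by the classical lower bound for densities of smoothness four \citep{Hasminskii:1990, Tsybakov:2009}. That bound is obtained by perturbing a constant density with disjoint smooth bumps, and these perturbations belong to $\cF$.

For the upper bound, let $\widehat f$ be the projection density estimator onto piecewise cubic polynomials, on a grid of side $b\asymp\rho_{n,p}^{1/4}$. Its bias is $O(b^4)$ uniformly on $\Omega$. Its expected stochastic error in $L^p$ is $O((nb^d)^{-1/2})$ for $p<\infty$, by Rosenthal's inequality. For $p=\infty$, Bernstein's inequality gives the same bound with an extra factor $\sqrt{\log n}$. Thus $\mathbb E\|\widehat f-f\|_p\lesssim\rho_{n,p}$ uniformly over $\cF$.

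Let $\Sigma^1$ consist of the members of $\Sigma_{q,k,\theta}$ that integrate to one on $\Omega$. Take $\Phi\in\Sigma_{q,k,\theta}$ and put $e=\|\Phi-f\|_p$. If $e\le1/2$, then $\Phi/\int_\Omega\Phi$ is within $2(1+L)e$ of $f$. If $e>1/2$, the constant function $1$ is within the same distance. So $\operatorname{dist}(f,\Sigma^1)\lesssim E_p(q,k,\theta)$.

Enumerate a countable dense subset of $\Sigma^1$. Let $\widetilde f$ be its first element whose $L^p$ distance to $\widehat f$ is within $1/n$ of the infimum. Then
\[
\|\widetilde f-f\|_p\le2\|\widehat f-f\|_p+\operatorname{dist}(f,\Sigma^1)+1/n ,
\]
and taking expectations completes the proof. \qed

\end{document}
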